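# Trace Tests for Noisy Sensor Network Localization: the Edge-Based Relaxation Is Generically Reliable, the SDP Relaxation Is Not

Claude

*Autonomous unpublished manuscript*

**Abstract**

In semidefinite programming (SDP) relaxations of sensor network localization, zero individual trace is commonly taken as evidence that a sensor is accurately positioned. Pong and Tseng showed by a degenerate example that arbitrarily small noise can defeat this test, and asked whether it can nonetheless be justified. We show that the answer depends on the relaxation. For the edge-based relaxation (ESDP), with generic positions and sufficiently small noise, the traces at the limit of the central path identify exactly the sensors that are correctly positioned without noise, and the error of these sensors is at most linear in the noise. In planar random networks whose mean degree exceeds an absolute constant, the same holds for all but an arbitrarily small expected fraction of the sensors, at a noise level independent of the network size. For the stronger SDP relaxation of Biswas and Ye, the test fails on an open set of planar networks. With probability bounded away from zero as Gaussian noise vanishes, every solution gives zero trace to a sensor and places it a fixed distance from its true position. With squared error, this happens to a positive expected fraction of the sensors in planar random networks of any fixed density.

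**Key words.** Sensor network localization, semidefinite programming relaxation, individual trace, error bound, generic rigidity, random geometric graph.

## 1 Introduction

In sensor network localization there are $n$ points $p_1,\dots,p_n\in\mathbb R^d$. The first $m$ ("sensors") are unknown and the others ("anchors") are known. For each edge $(i,j)$ in a set $\mathcal A$ of sensor–sensor and sensor–anchor pairs, we measure
$$d_{ij}^2=\ell^0_{ij}+\delta_{ij},\qquad \ell^0_{ij}:=\|p_i-p_j\|^2,$$
where $\delta$ is noise. With $x_j=p_j$ for $j>m$, the natural estimate solves
$$\min_{x_1,\dots,x_m}\ \sum_{(i,j)\in\mathcal A}\big|\|x_i-x_j\|^2-d_{ij}^2\big|^\gamma, \tag{1}$$
where $\gamma=1$ (absolute error) or $\gamma=2$ (squared error). Biswas and Ye [2] relaxed (1) to
$$\min_Z\ f(Z):=\sum_{(i,j)\in\mathcal A}|\ell_{ij}(Z)-d_{ij}^2|^\gamma\quad\text{s.t.}\quad Z=\begin{pmatrix}Y&X^T\\X&I_d\end{pmatrix}\succeq0. \tag{2}$$
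Here $X=(x_1\ \cdots\ x_m)$, and $\ell_{ij}(Z)$ equals $y_{ii}-2y_{ij}+y_{jj}$ if $i,j\le m$ and $y_{ii}-2x_i^Tp_j+\|p_j\|^2$ if $i\le m<j$. The ESDP relaxation of Wang, Zheng, Ye and Boyd [17] weakens $Z\succeq0$. It requires positive semidefiniteness only of the $2\times2$ principal submatrices of $Y-X^TX$ indexed by edges, and of its diagonal entries.

A large network usually has sensors that cannot be located, so one needs to know which estimates to trust. The standard indicator [2, 3] is the individual trace
$$\operatorname{tr}_i(Z):=y_{ii}-\|x_i\|^2.$$
When $\delta=0$, zero trace at an interior solution (a point in the relative interior of the solution set) implies $x_i=p_i$, for both relaxations [13, 16, 17]. Pong and Tseng [11] proved a converse for ESDP. They also gave a network with collinear points in which arbitrarily small noise produces zero trace at a wrong position, again for both relaxations. This led them to a modified relaxation that needs a bound on the noise as input. They closed by asking whether the zero trace test for SDP and ESDP solutions can be justified in the presence of noise [11, Section 8].

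We answer this question for both relaxations, and the two answers are opposite.

First, the test is valid for ESDP with generic positions and small noise (Theorem 1). Each sensor either has error and trace $O(\|\delta\|)$ in all solutions, or has trace bounded away from zero at the limit of the central path. Apart from Assumption 1 below, the graph is arbitrary, and no noise bound enters the relaxation.

Second, this dichotomy holds for most sensors of a sufficiently dense planar random network, with constants independent of its size (Theorem 2). By comparison, the error bound of [11, Theorem 4] needs no genericity, but it involves the square root of the trace and grows with the number of edges.

Third, genericity does not rescue the SDP relaxation. On an open set of planar networks with 13 sensors, and for an open set of noise directions, every solution of (2) certifies a wrong position (Theorem 3). For $\gamma=2$ this occurs with positive density in random networks (Theorem 4). Thus tightening a relaxation can destroy its ability to recognize its own errors.

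Among earlier results, Tseng [16] justified an accuracy test under noise for the weaker second-order cone relaxation, and Gouveia and Pong [7] extended the trace test to a sparse sum-of-squares relaxation. The error bounds in [5, 10] concern networks that are localizable as a whole. So does the theorem of Gortler and Thurston [6] that a generic universally rigid framework has a positive semidefinite stress of maximal rank, whose method we adapt in Lemma 3. The difficulty here comes from the sensors that are *not* localizable. The square-root sensitivity exploited in Section 5 is familiar from degenerate semidefinite systems [14, 15].

Throughout, $\gamma\in\{1,2\}$, $\mathcal A^s$ is the set of sensor–sensor edges, and $\mathcal N(J)$ is the set of points outside $J$ with a neighbor in $J$. For a configuration $x$, $D(x)$ is its vector of squared edge lengths and $D'(x)$ is the Jacobian. The *subnetwork on* a set $S$ of sensors consists of $S$, the anchors, and the edges among them. A configuration is *generic* if its coordinates are algebraically independent over $\mathbb Q$, which holds almost everywhere. As in [11], we make the following assumption.

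**Assumption 1.** *Every connected component of the network contains an anchor.*

## 2 Sensors with zero trace in ESDP: a decoupling property

Call $z_i=(x_i,y_{ii})$ the *state* of sensor $i$, and write $t_i^2=\operatorname{tr}(z_i):=y_{ii}-\|x_i\|^2$ with $t_i\ge0$. Let $[x]:=(x,\|x\|^2)$. The *true state* of point $i$ is $[p_i]$, and anchors always have their true states. For $0\le\alpha\le1$,
$$\operatorname{tr}((1-\alpha)z_i+\alpha z_i')=(1-\alpha)\operatorname{tr}(z_i)+\alpha\operatorname{tr}(z_i')+\alpha(1-\alpha)\|x_i-x_i'\|^2. \tag{3}$$
Thus traces are concave and nonnegative, so a trace that vanishes at an interior solution vanishes at all solutions.

Put $w_{ij}=y_{ij}-x_i^Tx_j$ on $\mathcal A^s$, and $w_{ij}=0$ on the other edges. Then $\ell_{ij}=\|x_i-x_j\|^2+t_i^2+t_j^2-2w_{ij}$, and the ESDP constraint is $|w_{ij}|\le t_it_j$. Hence given states extend to a feasible $Z$ with $\ell(Z)=l$ if and only if
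$$\big|\,l_{ij}-\|x_i-x_j\|^2-t_i^2-t_j^2\,\big|\le2t_it_j \tag{4}$$
on every edge. We say that the states *fit* $l$ on an edge if (4) holds, and *fit strictly* if the inequality is strict.

The set of $(z_i,z_j,l_{ij})$ satisfying (4) is closed and convex. Also, (4) gives $\|x_i-x_j\|^2+(t_i-t_j)^2\le l_{ij}$, so under Assumption 1 a bound on $l$ bounds the states.

Let $\mathcal I$ be the set of sensors whose position $x_i$ is the same in all ESDP solutions for $\delta=0$. By [11, Proposition 2 and Theorem 1], an interior solution for $\delta=0$ has $\operatorname{tr}_i=0$ exactly when $i\in\mathcal I$. A convex set is not a finite union of proper affine sections. Hence some noiseless solution has states $z^*$ with
$$z_i^*=[p_i]\quad(i\in\mathcal I),\qquad x_i^*\ne p_i\quad(i\notin\mathcal I). \tag{5}$$

The next lemma says that a neighbor with positive trace cannot hold a zero-trace sensor in place. It is related to the perturbations used in [11, Section 3].

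**Lemma 1.** *Suppose $z_i,z_j$ fit $l_{ij}$ and $t_i=0<t_j$. If $z_i'\ne z_i$ is any state, then $(1-\alpha)z_i+\alpha z_i'$ and $z_j$ fit $l_{ij}$ strictly for all small $\alpha>0$.*

*Proof.* The left side of (4) vanishes at $\alpha=0$ and is $O(\alpha)$. By (3), the right side is at least a positive multiple of $\sqrt\alpha$. ∎

This gives zero traces a meaning for arbitrary positions and arbitrary noise.

**Proposition 1.** *Let $Z$ solve ESDP and let $H=\{i:\operatorname{tr}_i(Z)=0\}$. Then the restriction of $Z$ solves ESDP for the subnetwork on $H$. In particular, $(x_i)_{i\in H}$ is a global solution of (1) for that subnetwork. If $Z$ is interior, then all ESDP solutions for the subnetwork have the same states.*

*Proof.* Let $f_H$ be the objective of the subnetwork, and let $Z'$ be feasible for it with $f_H(Z')\le f_H(Z)$. On the subnetwork, replace $Z$ by $(1-\alpha)Z+\alpha Z'$. Keep all other states and all other values $\ell_{ij}$.

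By Lemma 1, this gives a feasible point for small $\alpha>0$. Its objective value is at most $f(Z)-\alpha(f_H(Z)-f_H(Z'))$. Hence $f_H(Z')=f_H(Z)$, and the new point is a solution. If $z_i'\neq z_i$ for some $i\in H$, its $i$th trace is positive by (3), so $Z$ is not interior. ∎

Call a finite set $S$ of sensors *self-localizing* if only the true states fit $\ell^0$ on the subnetwork on $S$. Proposition 1 with $\delta=0$ shows that $\mathcal I$ is self-localizing.

## 3 Trace test for accurately positioned sensors by ESDP: validity for generic networks

We use genericity through the following facts, which are standard in rigidity theory [1, 4].

**Lemma 2.** *Let $p$ be generic and let $\Phi$ be a polynomial map with rational coefficients.*

**(a)** *If $p$ is in the closure of a semialgebraic set defined over $\mathbb Q$, then $p$ is in that set.*

**(b)** *If $p$ is isolated in its fiber under $\Phi$, then $\Phi'(p)$ is injective.*

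**(c)** *If $\Phi(q)=\Phi(p)$ and $\Phi(x^k)\to\Phi(p)$, then there are $q^k\to q$ with $\Phi(q^k)=\Phi(x^k)$ for large $k$.*

*Proof.* Every rational polynomial has constant sign near $p$. This gives (a). It also shows that $\Phi'$ has constant rank near $p$, so (b) follows from the constant rank theorem.

For (c), let $V$ be the Zariski closure of the image of $\Phi$. By generic smoothness, the singular points of $V$ and the critical values of $\Phi$ as a map to $V$ lie in a proper subvariety defined over $\mathbb Q$. The point $\Phi(p)$ avoids it. So the real points of $V$ near $\Phi(p)$ form a manifold, and $\Phi$ is a submersion onto this manifold at $q$. ∎

We first bound the error on self-localizing sets. The use of exposed points follows [6].

**Lemma 3.** *Let $p$ be generic and let $S$ be self-localizing. There is a $C$ such that every ESDP-feasible $Z$ for the subnetwork on $S$ satisfies*
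$$\|x_i-p_i\|+\operatorname{tr}_i(Z)\le C\|\ell(Z)-\ell^0\|_\infty\qquad\forall i\in S.$$

*Proof.* We work in the subnetwork. It satisfies Assumption 1, since a component without anchors could be translated.

Let $\mathcal W$ be the cone of arrays $W=(w_{ii},w_{ij})$, indexed by the sensors and by $\mathcal A^s$, with $w_{ii}\ge0$ and $w_{ij}^2\le w_{ii}w_{jj}$. Put $\Lambda(W)_{ij}=w_{ii}-2w_{ij}+w_{jj}$, where entries involving anchors are zero. The feasible values of $\ell$ form the closed convex set
$$\mathcal M=\{D(x)+\Lambda(W): x\in(\mathbb R^d)^S,\ W\in\mathcal W\}.$$
Since $S$ is self-localizing, $\Lambda(W)\ne0$ for $W\in\mathcal W\setminus\{0\}$. Also, if the average of two feasible points has the true states, then both do, by (3). So $\ell^0$ is an extreme point of $\mathcal M$.

Every extreme point of a closed convex set is a limit of exposed points [12, Theorem 18.6]. Take $l^k=D(x^k)+\Lambda(W^k)\to\ell^0$ such that $l^k$ is the unique minimizer of a linear function $\omega^k\cdot l$ on $\mathcal M$. Boundedness and self-localization give $x^k\to p$.

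Since $l^k+\Lambda(W)\in\mathcal M$, we have $\omega^k\cdot\Lambda(W)>0$ on $\mathcal W\setminus\{0\}$. Since $D(x^k)\in\mathcal M$, this forces $W^k=0$. Thus $x^k$ minimizes $\omega^k\cdot D(x)$, and $(\omega^k)^TD'(x^k)=0$, the derivative being taken in the sensor positions. The existence of a vector with these two properties is a semialgebraic condition on the configuration, defined over $\mathbb Q$. By Lemma 2(a), there is an $\omega$ with
$$\omega^TD'(p)=0,\qquad \omega\cdot\Lambda(W)>0\quad\forall W\in\mathcal W\setminus\{0\}.$$

For feasible $Z$, put $v=x-p$ and $V=(v_i^Tv_j)\in\mathcal W$. Then
$$\ell(Z)-\ell^0=D'(p)v+\Lambda(W+V).$$
Multiplying by $\omega$ bounds $\|W+V\|$, and hence the traces, by a multiple of $\|\ell(Z)-\ell^0\|_\infty$. The same identity then bounds $D'(p)v$. Finally, $D'(p)$ is injective by Lemma 2(b), applied to the map that records $D$ and the anchor positions. ∎

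The next lemma is the main step. It shows that small noise cannot take away the freedom of sensors that are free without noise.

**Lemma 4.** *Let $p$ be generic. Let $J$ be a set of sensors, each connected component of which has a neighbor outside $J$, and consider only the edges meeting $J$. Suppose some states $z^*$ fit $\ell^0$, with $z_j^*=[p_j]$ on $\mathcal N(J)$ and $x_i^*\ne p_i$ on $J$. Then there are $c,\epsilon>0$ with the following property. If states $z$ fit $l$, where*
$$\|l-\ell^0\|_\infty\le\epsilon,\qquad\|x_j-p_j\|+\operatorname{tr}(z_j)\le\epsilon\quad\forall j\in\mathcal N(J),$$
*then the states on $J$ alone can be changed so that they still fit $l$ and all have trace at least $c$.*

*Proof.* Suppose the assertion fails for $c=\epsilon=1/k$, with data $l^k$ and states $z_j^k$ on $\mathcal N(J)$. Let $T^k$ be the set of states on $J$ that, together with these, fit $l^k$. The sets $T^k$ are nonempty, closed, convex and uniformly bounded.

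Let $m_i^k=\max_{T^k}\operatorname{tr}(z_i)$. Averaging maximizers gives $z^k\in T^k$ with $\operatorname{tr}(z_i^k)\ge m_i^k/|J|$ for all $i\in J$. Pass to a subsequence with $z^k\to z$. Then $H=\{i\in J:\operatorname{tr}(z_i)=0\}$ is nonempty, and
$$m_i^k\to0\qquad\forall i\in H. \tag{6}$$
Put $z_i^\circ=(z_i^*+[p_i])/2$, which has positive trace for $i\in J$. We will construct states $\hat z^k\to z^\circ$ on $H$ that fit $l^k$ on all edges from $H$ to $H\cup\mathcal N(J)$, keeping the states $z^k$ on $\mathcal N(J)$.

Call an edge inside $H$ *tight* if $z^\circ$ does not fit $\ell^0$ strictly on it. Let $\mathcal B$ be a connected component of the graph of tight edges on $H$, possibly a single sensor. Let $E$ consist of its tight edges and its edges to $\mathcal N(J)$. Write $v_i=x_i^*-p_i$.

For a tight edge $(i,j)$, let $W^*$ be the matrix $\begin{pmatrix}t_i^2&w_{ij}\\w_{ij}&t_j^2\end{pmatrix}$ belonging to $z^*$, and let $V$ be the Gram matrix of $v_i,v_j$. The matrix belonging to $z^\circ$ is $W^*/2+V/4$, and it is singular. Both summands are positive semidefinite and $V$ has positive diagonal, so $W^*=\kappa V$ for some $\kappa\ge0$. Thus $\kappa=\operatorname{tr}(z_i^*)/\|v_i\|^2$ is constant on $\mathcal B$, and
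$$2(p_i-p_j)^T(v_i-v_j)+(1+\kappa)\|v_i-v_j\|^2=0\qquad\forall(i,j)\in E.$$
Consequently the configuration $q_i=p_i+(1+\kappa)v_i$ has the same lengths as $p$ on $E$, and it agrees with $p$ on $\mathcal N(J)$. Comparing positions and traces by (3), we obtain
$$z_i^\circ=(1-\theta)[p_i]+\theta[q_i]\quad(i\in\mathcal B),\qquad\theta=\frac1{2+2\kappa}.$$

For configurations of $\mathcal B\cup\mathcal N(J)$, let $\Phi$ record the squared lengths on $E$ and the positions on $\mathcal N(J)$. The traces of $z^k$ tend to zero on this set, so $\Phi(x^k)\to\Phi(p)=\Phi(q)$. Lemma 2(c) gives $p^k\to p$ and $q^k\to q$ with $\Phi(p^k)=\Phi(q^k)=\Phi(x^k)$.

Now (4) depends on positions only through edge lengths. Hence $p^k$ and $q^k$, each equipped with the traces of $z^k$, fit $l^k$ on $E$ and agree with $z^k$ on $\mathcal N(J)$. Let $\hat z^k$ be the combination of these two families of states with weights $1-\theta$ and $\theta$. Do this for every $\mathcal B$. Then $\hat z^k\to z^\circ$ on $H$, so the edges inside $H$ that are not tight are also fitted for large $k$. This completes the construction.

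By Lemma 1, there is a fixed $\alpha\in(0,1)$ such that $(1-\alpha)z_i+\alpha z_i^\circ$ and $z_j$ fit $\ell^0$ strictly on every edge with $i\in H$ and $j\in J\setminus H$. Replacing $z^k$ on $H$ by $(1-\alpha)z^k+\alpha\hat z^k$ therefore gives an element of $T^k$ for large $k$. Hence $m_i^k\ge\alpha\operatorname{tr}(\hat z_i^k)\to\alpha\operatorname{tr}(z_i^\circ)>0$ for $i\in H$, contradicting (6). ∎

An arbitrary interior solution can have very small positive traces, so a quantitative test needs some centrality. Call an ESDP solution $Z$ *centered* if
$$\sum_{i=1}^m\frac{\operatorname{tr}_i(Z')}{\operatorname{tr}_i(Z)}\le\nu:=2|\mathcal A^s|+m\qquad\text{for all solutions }Z', \tag{7}$$
where $0/0=0$.

The central path yields such solutions. Let
$$B(Z)=-\sum_{(i,j)\in\mathcal A^s}\ln(t_i^2t_j^2-w_{ij}^2)-\sum_{i=1}^m\ln t_i^2,$$
and let $Z$ minimize $f+\mu B$ with $\mu>0$. Moving from $Z$ toward a solution $Z'$ does not increase $f$, so it does not decrease $B$. As in the proof of [11, Theorem 4(b)], concavity of the Schur complement gives
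$$2|\mathcal A^s|\ln(1-\alpha)+\sum_i\ln\Big(1-\alpha+\alpha\frac{\operatorname{tr}_i(Z')}{\operatorname{tr}_i(Z)}\Big)\le0\qquad(0\le\alpha<1).$$
Differentiating at $\alpha=0$ gives the inequality in (7), which passes to every cluster point as $\mu\to0$.

**Theorem 1.** *Let $p$ be generic and let Assumption 1 hold. There are $c,C,\epsilon>0$ such that the following hold for ESDP whenever $\|\delta\|\le\epsilon$.*

**(a)** *If $i\in\mathcal I$, every solution satisfies $\|x_i-p_i\|+\operatorname{tr}_i(Z)\le C\|\delta\|$.*

**(b)** *If $i\notin\mathcal I$, every interior solution has $\operatorname{tr}_i(Z)>0$, and every centered solution has $\operatorname{tr}_i(Z)\ge c$.*

*In particular, zero trace at an interior solution, or trace below $c$ at a centered solution, implies $\|x_i-p_i\|\le C\|\delta\|$.*

*Proof.* The true configuration is feasible, so every solution satisfies
$$\|\ell(Z)-\ell^0\|_\gamma\le2\|\delta\|_\gamma. \tag{8}$$
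Lemma 3 with $S=\mathcal I$ gives (a). By (a), (5) and (8), Lemma 4 applies to $J=\{1,\dots,m\}\setminus\mathcal I$ and $l=\ell(Z)$ when $\epsilon$ is small. It yields a solution $Z'$ whose traces on $J$ exceed a fixed positive constant. Concavity and (7) give (b). ∎

## 4 Trace test by ESDP: validity in large random networks

We now consider a Poisson version of the model simulated in [11, Section 7]. The points form a Poisson process of intensity $\rho$ in $[0,L]^2$. Each is an anchor with probability $\beta\in(0,1)$, independently. Points at distance less than 1 are neighbors, and components without anchors are discarded. The measurements are
$$d_{ij}=\|p_i-p_j\|\,|1+\sigma\epsilon_{ij}|,$$
with independent standard normal $\epsilon_{ij}$. The mean degree stays bounded as $L\to\infty$.

The proof of the next theorem applies Lemmas 3 and 4 locally.

**Theorem 2.** *There is an absolute constant $\rho_0$ with the following property. For $\rho\ge\rho_0$, $\beta\in(0,1)$ and $\eta>0$, there are $c,C,\sigma_0>0$ such that*
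$$\limsup_{L\to\infty}\ \mathbb E[N]/L^2\le\eta\qquad\forall\,0<\sigma\le\sigma_0.$$
*Here $N$ is the maximum, over centered ESDP solutions, of the number of sensors that violate*
$$\|x_i-p_i\|+\operatorname{tr}_i(Z)\le C\sigma\quad\text{if }i\in\mathcal I,\qquad \operatorname{tr}_i(Z)\ge c\quad\text{if }i\notin\mathcal I.$$

*Proof.* Extend the process to the whole plane. Almost surely all its finite subconfigurations are generic. Let $\mathcal I_\infty$ be the union of all finite self-localizing sets. Finite unions of such sets are self-localizing. A sensor with three neighbors that are anchors or belong to $\mathcal I_\infty$ is itself in $\mathcal I_\infty$, since three independent linear equations determine its state.

*Step 1: the sensors outside $\mathcal I_\infty$ form finite components.* Tile the plane by squares of side $1/3$, and call a square open if it contains at least three points. For large $\rho_0$, the open squares almost surely have an infinite cluster containing a circuit around every bounded set [8].

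Almost surely some square of this cluster contains three anchors. Points in equal or adjacent squares are within distance 1, so all sensors in the cluster belong to $\mathcal I_\infty$. An edge that meets a square of the cluster has an endpoint within $1/2+\sqrt2/3<1$ of all points in that square. This endpoint is an anchor or lies in $\mathcal I_\infty$. Hence no path of sensors outside $\mathcal I_\infty$ crosses one of the circuits.

*Step 2: local constants.* For $i\in\mathcal I_\infty$, take a self-localizing $S\ni i$ and put $J=\emptyset$. For $i\notin\mathcal I_\infty$, let $J$ be its component from Step 1. If $\mathcal N(J)=\emptyset$, then $J$ is discarded and we ignore it. Otherwise take a self-localizing $S$ containing the sensors of $\mathcal N(J)$. For the subnetwork on $S\cup J$, the set $\mathcal I$ contains $S$ and is self-localizing, so it equals $S$. By (5), $J$ satisfies the hypotheses of Lemma 4.

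In either case, call $S\cup J\cup\mathcal N(S\cup J)$ a *witness* for $i$. The set $\mathcal I$ of the network in $[0,L]^2$ is self-localizing. So if $i$ has a witness in this square, then $i\in\mathcal I$ if and only if $i\in\mathcal I_\infty$.

Call $i$ *$R$-tame* if at most $R^3$ points lie within distance $2R$ of $p_i$, and $i$ has a witness within distance $R$ for which Lemma 3 holds with constant $R$ and Lemma 4 holds with $c=\epsilon=1/R$. Almost surely each sensor under consideration is $R$-tame for all large $R$. By stationarity and dominated convergence, we can fix $R$ so that the sensors that are not tame have intensity below $\eta/3$.

*Step 3: counting.* For $\sigma\le1$ we have $\mathbb E\|\delta\|_\gamma^\gamma=O(\sigma^\gamma L^2)$. Let $Z$ be a centered solution, and call an edge bad if $|\ell_{ij}(Z)-\ell^0_{ij}|>M\sigma$. By (8), there are at most $(2\|\delta\|_\gamma/(M\sigma))^\gamma$ bad edges. Each lies in the witnesses of at most $R^3$ tame sensors. Fix $M$ so that the resulting bound on the number of affected sensors has expectation at most $\eta L^2/3$. The sensors within distance $R$ of the boundary contribute $O(L)$.

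Consider the remaining tame sensors, and let $\sigma\le\sigma_0:=\min\{1,1/(R^2M)\}$. Those in $\mathcal I$ satisfy the required bound with $C=RM$, by Lemma 3. For each of the others, Lemma 3 controls the states on $\mathcal N(J)$, so Lemma 4 applies to its component $J$.

Distinct components are not adjacent and can be changed simultaneously. We obtain one solution $Z'$ in which all these other sensors have trace at least $1/R$. By (7), at most $cR\nu$ of them have $\operatorname{tr}_i(Z)<c$. Since $\mathbb E\nu=O(L^2)$, a small enough $c$ completes the proof. ∎

## 5 Trace test for accurately positioned sensors by SDP: failure on an open set

From now on $d=2$. Feasible points of (2) correspond to configurations $q$ in Euclidean spaces containing $\mathbb R^2$, with the anchors fixed. Then $\ell(Z)=D(q)$, $x_i$ is the projection of $q_i$ to $\mathbb R^2$, and $\operatorname{tr}_i(Z)$ is the squared distance from $q_i$ to $\mathbb R^2$.

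We construct a network that, in the relaxation, absorbs noise more cheaply when two of its points move apart. It therefore acts as a spring. We use this spring to push a sensor over to its mirror image.

### 5.1 The network

Let $\xi_1=4$ and $\xi_2=8$. The *skeleton* has the following 16 *joints*, shown with their base positions $\bar p$, where $k=1,2$:
$$\begin{array}{llll}
a_0=(1,0),&a_{1k}=(1+\xi_k,0),&a_{2k}=(1-\xi_k,0),&a_k^*=(1,k),\\
b_0=(-1,0),&b_{1k}=(-1-\xi_k,0),&b_{2k}=(-1+\xi_k,0),&b_k^*=(-1,k),\\
o_1=(1,3),&o_2=(1,-3).
\end{array}$$
The anchors are $b_0,o_1,o_2$. The edges are those of

- four *plates*, the complete graphs on $A_k=(a_0,a_k^*,a_{1k},a_{2k})$ and $B_k=(b_{1k},b_{2k},b_k^*,b_0)$;
- sixteen *bars*, $a_k^*b_{1l}$, $a_{1k}b_{1l}$, $a_{2k}b_{2l}$, $a_{2k}b_l^*$ for $k,l\in\{1,2\}$;
- two *tethers*, $a_0o_1$ and $a_0o_2$.

We identify each point with its unit coordinate vector and write $q(\lambda)=\sum_i\lambda_iq_i$. A *dependency* is a vector $\lambda$ with $\sum_i\lambda_i=0$ and $p(\lambda)=0$. A *stress* of $q$ is a vector $\omega$ with $\omega^TD'(q)=0$. Its stress matrix is $\sum\omega_{ij}(e_i-e_j)(e_i-e_j)^T$.

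For Section 6 we need some more freedom. A *body* is a single edge, or a sequence of at least four points in which any four consecutive points are pairwise adjacent and no three consecutive points are collinear. Further edges are allowed. The plates, in the order listed, are bodies.

A body is infinitesimally rigid in the plane. The dependencies $\mu$ of its consecutive quadruples form a basis of its dependencies, and
$$\|q(\mu)\|^2=-\sum_{i<j}\mu_i\mu_j\|q_i-q_j\|^2. \tag{9}$$
So a realization of a body with the true edge lengths, in any dimension, is an affine image of the true one. It is then congruent to it, because the body contains a nondegenerate triangle or is a single edge.

A *thickening* replaces each plate, bar and tether by a body containing its joints. The bodies share no other points, and every edge lies in a body. The skeleton is a thickening of itself. Fix a thickening, with base positions again denoted by $\bar p$.

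The *spring* is the union of the bodies of the plates and bars. In Lemmas 5–8 we consider only the spring, with no point held fixed and with true positions $p$ near $\bar p$. Put
$$s(q)=\|q(a_0-b_0)\|^2,\qquad g(q)=\sum_\mu\|q(\mu)\|^2,$$
where $\mu$ runs over the unit dependencies of the consecutive quadruples, one for each.

Let $\mathcal S$ be the direct sum of the stress spaces of the individual bodies at $p$. Its dimension is constant near $\bar p$, by infinitesimal rigidity. By (9), $g(q)=\bar\omega\cdot D(q)$ for some $\bar\omega\in\mathcal S$ continuous in $p$. The range of a stress matrix of a body consists of dependencies. Hence, for $\omega\in\mathcal S$, the function $\omega\cdot D(q)$ is a quadratic form in the vectors $q(\mu)$, and
$$|\omega\cdot D(q)|\le C\|\omega\|\,g(q). \tag{10}$$

### 5.2 A hidden relation among the bars

Let $\mu_1,\dots,\mu_4$ be the dependencies of the four joints of $A_1,A_2,B_1,B_2$, with coefficient $-2$ at $a_0$ or $b_0$. At $\bar p$ they are $a_{1k}+a_{2k}-2a_0$ and $b_{1k}+b_{2k}-2b_0$. The next lemma rests on a dependence between two blocks of tensor products. A dependence of this type also appears in the theory of product codes [9].

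**Lemma 5.** *For $p$ near $\bar p$, there are dependencies $\lambda_1,\dots,\lambda_4$, a vector $\hat\omega$, and a quadratic form $Q$ in the vectors $q(\mu)$, all continuous in $p$, such that*
$$\hat\omega\cdot D(q)=\sum_{k=1}^4q(\mu_k)^Tq(\lambda_k)+Q(q)\qquad\forall q. \tag{11}$$
*At $\bar p$, the $\lambda_k$ are supported on the unstarred joints, and $\lambda_1=b_{11}-b_{12}-a_{11}+a_0$. For the skeleton, $Q=0$ and $\hat\omega$ is nonzero on some bar.*

*Proof.* Write $\mu_1-\mu_2=\phi_1+\phi_2$, with $\phi_1$ supported on the joints $a_{1k},a_k^*$ and $\phi_2$ on the joints $a_{2k}$. Similarly write $\mu_3-\mu_4=\psi_1+\psi_2$, with $\psi_1$ supported on the $b_{1l}$ and $\psi_2$ on the $b_{2l},b_l^*$. Then
$$(\mu_1-\mu_2)\psi_1^T-\phi_2(\mu_3-\mu_4)^T=\phi_1\psi_1^T-\phi_2\psi_2^T.$$
The right side is nonzero and is supported on bars.

Obtain $\lambda_1,\dots,\lambda_4$ from $\psi_1,-\psi_1,-\phi_2,\phi_2$ by correcting each to a dependency. The correction is the unique one supported on the triangle $\{a_0,a_{1k},a_k^*\}$ or $\{b_0,b_{1k},b_k^*\}$ of the corresponding plate. The symmetric part of $\sum_k\mu_k\lambda_k^T$ has zero row sums, and its off-diagonal entries vanish outside the plates and bars. This proves (11) for the skeleton, with $Q=0$. The assertions at $\bar p$ follow directly from the coordinates.

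For two joints $i,j$ of a body, infinitesimal rigidity gives weights $\omega$ on its edges, continuous in $p$, such that $\|q_i-q_j\|^2-\omega\cdot D(q)$ is stationary at $p$. This difference is therefore a quadratic form in the $q(\mu)$. Substitution proves (11) in general. ∎

Despite this relation, the spring is flexible in higher dimensions.

**Lemma 6.** *For $p$ near $\bar p$, there is a configuration $q^\circ$, continuous in $p$, such that $D(q^\circ)=D(p)$ and the range of $D'(q^\circ)$ is $\mathcal S^\perp$. Moreover, $\hat\omega\notin\mathcal S$.*

*Proof.* First consider the skeleton. A configuration with all $q(\mu_k)=0$ is determined up to translation by the nine vectors
$$h=q(a_0-b_0),\quad u_k=q(a_{1k}-a_0),\quad v_k=q(b_0-b_{1k}),\quad u_k^*=q(a_k^*-a_0),\quad v_k^*=q(b_k^*-b_0).$$
The condition $D(q)=D(p)$ amounts to 28 linear equations in their Gram matrix, three per plate and one per bar. At $\bar p$ the bar vectors are
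$$h+u_k^*+v_l,\qquad h+u_k+v_l,\qquad h-u_k-v_l,\qquad h-u_k-v_l^*. \tag{12}$$

We exhibit a positive definite solution at $\bar p$. The true Gram matrix of $(h,u_1,u_2,v_1,v_2)$ is $\pi\pi^T$, where $\pi=(2,4,8,4,8)^T$. Add $2\tau$ to $\|h\|^2$, and subtract $\tau$ from each product of two distinct vectors among $u_1,u_2,v_1,v_2$. A vector orthogonal to $\pi$ has the form
$$(-4U_1-8U_2,\ U_1+V_1,\ U_2+V_2,\ U_1-V_1,\ U_2-V_2).$$
On it, the added quadratic form equals
$$2\tau\big[15(U_1+2U_2)^2+3U_2^2+V_1^2+V_2^2\big].$$
So, for small $\tau>0$, the least eigenvalue of the new $5\times5$ matrix is at least a positive multiple of $\tau$.

Give the four starred vectors their true lengths. Make them orthogonal to each other and to all $u_k,v_l$, and set $h^Tu_k^*=-\tau$ and $h^Tv_l^*=\tau$. By (12), all 28 equations hold. The Schur complement of the starred block differs from the $5\times5$ matrix by $O(\tau^2)$, so the full matrix is positive definite for small $\tau$.

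The system has rank 27 at $\bar p$. Indeed, the plates give 12 independent forms. Modulo these, the unstarred bars span the forms $h^T(u_k+v_l)$ and $\|h\|^2+2u_k^Tv_l$, of rank $3+4$. Each of the eight starred bars contains a product, $(u_k^*)^Tv_l$ or $u_k^Tv_l^*$, that occurs nowhere else. For nearby $p$ the rank is at most 27 by Lemma 5, so it is constant. The system is always consistent, because $p$ solves it. Its solution space therefore varies continuously, and a positive definite solution persists. This defines $q^\circ$.

The affine dependencies of $q^\circ$ are spanned by the $\mu_k$. So each of its stress matrices has the form $\sum c_{kl}\mu_k\mu_l^T$. For $k\ne l$, take the joint $a_{1\cdot}$ or $b_{1\cdot}$ of the $k$th plate and the joint $a_{2\cdot}$ or $b_{2\cdot}$ of the $l$th plate. They are not adjacent, which forces $c_{kl}=0$. Thus every stress of $q^\circ$ is a sum of plate stresses.

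For a thickening, attach congruent copies of the bodies to the joints of $q^\circ$, continuously in $p$. Let $\omega$ be a stress of the result. The forces exerted by its restriction to one body vanish away from the joints, are parallel to the plane of that body, and have zero resultant and moment. The joints of the body are two distinct points or four points spanning its plane, so the same forces are produced by weights on pairs of joints. Together these weights form a stress of the skeleton. By the preceding paragraph, the forces of each body vanish. Hence the stress space of $q^\circ$ is $\mathcal S$, which gives the asserted range.

Finally, by (11), the gradient of $\hat\omega\cdot D$ at $q^\circ$ is $\sum_k\mu_kq^\circ(\lambda_k)^T$. The $\mu_k$ are independent, and at $\bar p$ we have $q^\circ(\lambda_1)=v_2-v_1-u_1\neq0$. So $\hat\omega\notin\mathcal S$ near $\bar p$. ∎

**Lemma 7.** *Let $p=\bar p$, and consider configurations $q$ with $D(q)=D(\bar p)$.*

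**(a)** *We have $s(q)\ge4$. If equality holds, then $q(\lambda_k)=0$ for all $k$.*

**(b)** *There is an $s_0>4$ such that no planar $q$ has $4<s(q)<s_0$.*

*Proof.* All bodies are congruent to the true ones, so (12) applies. Adding and subtracting the equations of the unstarred bars gives
$$s(q)-4=2(\xi_k\xi_l-u_k^Tv_l),\qquad h^T(u_k+v_l)=2(\xi_k+\xi_l).$$
Since $\|u_k\|=\|v_k\|=\xi_k$, we get $s(q)\ge4$. If equality holds, then $u_k=v_k=\xi_ke$ for one unit vector $e$, and $h^Te=2=\|h\|$. Thus $q$ is congruent to $\bar p$ on the unstarred joints, which proves (a).

As $s(q)\downarrow4$, the angle between $u_k$ and $v_l$ is $(1+o(1))\sqrt{(s(q)-4)/(\xi_k\xi_l)}$. In the plane, some signed sum of these four angles must vanish. But no signed sum of $\frac14,\frac18,\frac1{\sqrt{32}},\frac1{\sqrt{32}}$ is zero. This proves (b). ∎

### 5.3 The effect of noise

We next show that suitable noise, however small, stretches the spring by a fixed amount. The proof uses Lemmas 5, 6 and 7(a).

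**Lemma 8.** *Suppose that $\gamma=2$, or that $\gamma=1$ and the network is the skeleton. There are $s_1>4$, $\sigma_0>0$, a neighborhood of $\bar p$, and a nonempty bounded open set $\Xi$ with the following property. For $p$ in that neighborhood, $\zeta\in\Xi$ and $0<\sigma\le\sigma_0$, every minimizer $q$ of*
$$\|D(q)-D(p)-\sigma\zeta\|_\gamma$$
*over configurations of all dimensions has $s(q)\ge s_1$.*

*Proof.* At $\bar p$, choose $\chi\in\mathcal S^\perp$ with $\hat\omega\cdot\chi=1$, and put $\bar\zeta=-\bar\omega+M\chi$. The constant $M$ will be fixed below. We claim that for $(p,\zeta)$ near $(\bar p,\bar\zeta)$ there are $\bar r$ and $\omega\in\mathcal S$ with
$$\zeta+\bar r\in\mathcal S^\perp,\quad\|\omega\|_{*}=1,\quad\omega\cdot\bar r=\|\bar r\|_\gamma\le C_0,\quad\omega\cdot D(q)\ge c_0\,g(q)\ \ \forall q. \tag{13}$$
Here $\|\cdot\|_*$ is dual to $\|\cdot\|_\gamma$, and $c_0,C_0>0$ do not depend on $M$.

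For $\gamma=2$, let $\bar r$ be the projection of $-\zeta$ onto $\mathcal S$, and let $\omega=\bar r/\|\bar r\|_2$. Since $\bar r$ is close to $\bar\omega$, (10) gives (13).

For $\gamma=1$, the space $\mathcal S$ is spanned by four plate stresses $\omega^k$ with disjoint supports. Normalize them so that $\|\omega^k\|_\infty=1$ and $\omega^k\cdot D(q)$ is a positive multiple of $\|q(\mu_k)\|^2$. The number $\theta_k=-\omega^k\cdot\zeta$ is close to $\omega^k\cdot\bar\omega>0$. In each plate choose an edge $e$ with $|\omega_e^k|=1$ and set $\bar r_e=\theta_k\omega_e^k$. Set the other entries of $\bar r$ to zero. Then (13) holds with $\omega=\sum_k\omega^k$.

By Lemma 6, there is a uniformly bounded $\dot q$ with $D'(q^\circ)\dot q=\zeta+\bar r$. The configuration $q^\circ+\sigma\dot q$ has residual $\sigma\bar r+O(\sigma^2)$. Let $r=D(q)-D(p)-\sigma\zeta$ be the residual of a minimizer. Since $\omega\cdot D(p)=0$,
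$$\sigma\|\bar r\|_\gamma+O(\sigma^2)\ \ge\ \|r\|_\gamma\ \ge\ \omega\cdot r\ =\ \omega\cdot D(q)+\sigma\|\bar r\|_\gamma.$$
Hence $g(q)=O(\sigma^2)$ and $\|r\|_\gamma\le C_0\sigma+O(\sigma^2)$.

By (11), $\hat\omega\cdot D(p)=0$. So if $M$ is fixed large enough and $\sigma$ is small, then
$$\hat\omega\cdot D(q)=\sigma\,\hat\omega\cdot\zeta+\hat\omega\cdot r\ge\sigma.$$
On the other hand, (11) and $g(q)=O(\sigma^2)$ give
$$\hat\omega\cdot D(q)\le O(\sigma)\max_k\|q(\lambda_k)\|+O(\sigma^2).$$
Therefore $\max_k\|q(\lambda_k)\|$ is bounded below by a positive constant, uniformly for small $\sigma$ and for $(p,\zeta)$ near $(\bar p,\bar\zeta)$.

Let $\Xi$ be a small ball around $\bar\zeta$. If the lemma were false, there would be minimizers with $p\to\bar p$, $\sigma\to0$ and $\limsup s(q)\le4$. Up to isometries, a subsequence converges. Its limit has $D(q)=D(\bar p)$, $s(q)\le4$ and some $q(\lambda_k)\ne0$, contradicting Lemma 7(a). ∎

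We now restore the anchors and the tethers.

**Theorem 3.** *Consider the skeleton with $\gamma\in\{1,2\}$, or any thickening with $\gamma=2$. Every neighborhood of $\bar p$ contains a nonempty open set $\mathcal U$ of configurations for which the following hold, with some nonempty open set $\Xi\subset\mathbb R^{\mathcal A}$ and some $\epsilon,\sigma_0>0$.*

**(a)** *For $p\in\mathcal U$, the exact distances determine the position of sensor $a_0$ uniquely among planar configurations.*

**(b)** *For $p\in\mathcal U$, $0<\sigma\le\sigma_0$ and $\delta\in\sigma\Xi$, every solution of (2) satisfies*
$$\operatorname{tr}_{a_0}(Z)=0,\qquad\|x_{a_0}-p_{a_0}\|\ge\epsilon.$$

*In particular, if $\delta$ is $\sigma$ times a standard Gaussian vector, this failure has probability bounded away from zero as $\sigma\to0$.*

*Proof.* Take a small $\epsilon>0$ with $(2+2\epsilon)^2<\min\{s_0,s_1\}$. Obtain $p^\epsilon$ from $\bar p$ by moving $o_1,o_2$ to $(1+\epsilon,\pm3)$. The mirror image of $a_0$ in the line $o_1o_2$ is then $a'=(1+2\epsilon,0)$, at squared distance $(2+2\epsilon)^2$ from $b_0$. We take $\mathcal U$ to be a sufficiently small neighborhood of $p^\epsilon$.

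(a) In an exact planar realization, the tethers put $a_0$ at its true position or at its mirror image. If the second possibility occurred along a sequence $p\to p^\epsilon$, a limit would contradict Lemma 7(b).

(b) Let $\Xi$ be the product of the set in Lemma 8 with an open ball for the tether edges. Let $q$ represent a solution of (2), in a space of dimension at least 3. Its residual is $O(\sigma)$, since $p$ is feasible. Because the tethers are bodies, the distances from $q_{a_0}$ to $o_1,o_2$ tend to their values at $p^\epsilon$ as $\sigma\to0$ and $p\to p^\epsilon$.

The points having the same two distances as $q_{a_0}$ form a sphere $\Sigma$ around the line $o_1o_2$. Its farthest point $a^+$ from $b_0$ is unique, lies in $\mathbb R^2$, and tends to $a'$. For small $\mathcal U$ and $\sigma_0$ we therefore have
$$\|a^+-p_{a_0}\|\ge\epsilon,\qquad s^+:=\|a^+-p_{b_0}\|^2<s_1.$$
It remains to show that $q_{a_0}=a^+$.

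Suppose not, so that $s(q)<s^+$. Let $q'$ minimize the cost of the spring alone. By Lemma 8, $s(q')\ge s_1>s(q)$, and the spring has strictly smaller cost in $q'$ than in $q$. The spring configuration $(\sqrt{1-\alpha}\,q,\sqrt\alpha\,q')$ averages the squared distances of $q$ and $q'$. For small $\alpha>0$, it has strictly smaller cost than $q$, and its value of $s$ lies between $s(q)$ and $s^+$.

Since $\Sigma$ is connected, an isometry places this configuration with $b_0$ at its anchor position and $a_0$ on $\Sigma$. Reattach the two tethers by isometries, which leaves their cost unchanged. This contradicts the optimality of $q$. ∎

By Lemma 7(a), Lemma 8 and their proofs, the mechanism is the following. The relation (11) lets the spring absorb an error of order $\sigma$ in its bars while changing its plates by only $O(\sigma^2)$, but only if the spring is open. Its sensors of positive trace then hold a zero-trace sensor in place. Lemma 1 shows that this cannot happen in ESDP.

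## 6 Trace test by SDP: failure in large random networks

We return to the model of Section 4.

**Theorem 4.** *Let $\gamma=2$, $\rho>0$ and $\beta\in(0,1)$. There is an $\epsilon>0$ such that*
$$\liminf_{\sigma\downarrow0}\ \liminf_{L\to\infty}\ \mathbb E[N_\epsilon]/L^2>0,$$
*where $N_\epsilon$ is the number of sensors that have zero trace and error at least $\epsilon$ in every solution of (2).*

For ESDP with $\rho\ge\rho_0$, the corresponding limit is zero for every $\epsilon>0$, by Theorem 2.

*Proof.* We first find a thickening whose edges are determined by a radio range.

Draw the skeleton on a sphere, with $a_0$ at the north pole and $b_0$ at the south pole. Assign four meridians to $A_1,B_1,A_2,B_2$ in cyclic order. Draw each plate as an arc of its meridian, visiting its joints southward in the order listed in Section 5.1. The four bars between $A_k$ and $B_l$, in the order listed, cross the region between these meridians without crossing each other. Add the two tethers at $a_0$.

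Distinct arcs meet only at joints. At each of $a_k^*,a_{1k},b_{2l},b_l^*$, one plate passes through and one bar ends from each side. At every other joint at most five arcs end, and none passes through.

Transfer the drawing to the plane, and move the joints to their base positions by a homeomorphism. We may take the arcs to be polygonal, meeting at right angles at joints of the first kind and at angles of at least $72^\circ$ at the others.

Let $r>0$ be small. Put points along each arc with spacing at most $0.01r$, except next to joints. On an arc ending at a joint, the nearest point is at distance $0.95r$ from it. On an arc passing through a joint, the nearest points are at distance $0.4r$ on both sides.

Any four consecutive points of an arc, joints included, are then at mutual distances less than $r$. For small $r$, two points with no arc in common are more than $r$ apart. Near a joint this follows from
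$$2(0.95)\sin36^\circ>1,\qquad0.95^2+0.4^2>1.$$
Perturb the new points so that no three consecutive points are collinear and no distance equals $r$. The network with radio range $r$ is now a thickening, and its graph does not change under small perturbations. Apply Theorem 3 within such a neighborhood, and rescale so that $r=1$.

Tile the plane by large square cells. With a fixed positive probability, the points in a cell form a translate of a configuration in $\mathcal U$, have the correct anchor labels, and lie more than distance 1 from the boundary of the cell. They then form a connected component, and every solution of (2) restricts to a solution for this component. On its edges,
$$\delta_{ij}/\sigma=(2\epsilon_{ij}+\sigma\epsilon_{ij}^2)\,\ell_{ij}^0$$
converges to a nondegenerate Gaussian vector as $\sigma\to0$. Since $\Xi$ is open, the probability that a cell contains such a component with $\delta\in\sigma\Xi$ stays bounded away from zero. Each such cell contributes a sensor to $N_\epsilon$, and the number of cells in $[0,L]^2$ is of order $L^2$. ∎

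## 7 Extensions and open questions

The condition $\rho\ge\rho_0$ enters Theorem 2 only through Step 1. So the theorem holds at every density for which the sensors outside $\mathcal I_\infty$ almost surely form finite components. Does it hold when they percolate?

Our constants are not explicit. The $\rho_0$ given by the proof exceeds the densities simulated in [11], and the density of false certificates given by the proof of Theorem 4 is extremely small. What are the true rates? Does Theorem 4 also hold for absolute error, as Theorem 3 does?

Finally, the sparse sum-of-squares relaxation is stronger than ESDP and has a valid trace test without noise [7]. Under noise and for generic positions, does it behave like ESDP or like (2)?
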